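\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Lip}{Lip}

\title{Closing up holonomic measures:\\ Ma\~n\'e's approximation theorem in higher dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging a Lipschitz map $\R^n\to M$ over large cubes produces holonomic measures. For $n=1$ these are limits of closed curves. We determine when an ergodic average is a limit of $n$-dimensional tori, with control of the derivatives in $L^p$. The result covers every simply connected closed manifold $M$ if $n\le3$ or $p<4$. It covers all $n$ and all $p\le\infty$ if $M$ is also a symmetric space or, more generally, scalable.

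The only obstruction is arithmetic. The rotation vector becomes a real point of an algebraic variety, and it has to be a limit of the rational points given by tori. It follows that, on simply connected manifolds, periodic maps compute the least mean action of every Lagrangian when $n\le 3$. For each $n\ge4$ they fail to do so for a Lagrangian that is quadratic and strictly convex in the velocities.
\end{abstract}

\tableofcontents

\section{Introduction}

Aubry--Mather theory rests on an approximation theorem that goes back to Ma\~n\'e \cite{mane}: invariant measures on $TM$, and in fact all measures that annihilate exact 1-forms, are limits of closed curves. This is why the least mean action of a Lagrangian can be computed on loops.

R\'ios-Zertuche \cite{rz} proposed an $n$-dimensional theory, based on the \emph{holonomic measures} on $T^nM=TM\oplus\dots\oplus TM$, which annihilate exact $n$-forms. They are limits of cycles \cite{rz2}, but the cells of those cycles are parameterized independently of each other. The energy of a harmonic map or of an elastic sheet refers to one global parameterization, and the counterpart of a closed curve is then a map from a flat torus.

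Not all holonomic measures are limits of tori. The measure on $T^3S^3$ given by the Haar measure and a left-invariant frame is holonomic. Unlike the measure of a torus, it does not annihilate $d\theta(v_1,v_2)$ for every 1-form $\theta$. The right question is therefore about the analogue of invariant measures: \emph{can the statistics of an entire Lipschitz map $\R^n\to M$ be reproduced by periodic maps?}

We answer this in Section \ref{sec:closing}. An ergodic family of entire maps has a \emph{rotation class}, which is a homomorphism of algebras from $H^*(M;\R)$ to the exterior algebra of $\R^n$. Theorem \ref{thm:closing} says that the family is a limit of tori, with derivatives controlled in $L^p$, if and only if its rotation class is a limit of rotation classes of tori in degrees up to $p$. In that case almost every map can be made periodic by changing it in a thin collar around a large cube. We assume that $M$ is simply connected, and that either $\min(n,p)<4$ or $M$ is scalable. Theorem \ref{thm:mane} is the resulting approximation theorem for holonomic measures.

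Section \ref{sec:examples} has the consequences. The obstruction vanishes for $n\le3$, and in all dimensions for Lie groups, odd spheres and complex projective spaces. Mather's $\beta$ function, whose existence in higher dimensions is questioned in \cite{rz}, has an analogue defined on a real algebraic variety, and tori compute it at the rational points. For $n\ge4$ the irrationality of $\sqrt2$ gives a convex quadratic Lagrangian whose least mean action is not approached by periodic maps.

The tools are developed in Section \ref{sec:algebraic}, which involves no measures. Section \ref{sec:prelim} contains the definitions.

\subsection{Introductory example: closing up a map to the sphere}

Let $\omega$ be the area form of $S^2$ and let $u\colon\R^n\to S^2$ be 1-Lipschitz. We want to keep $u$ on a cube of side $R$, and to fill a collar of width $\eps R$ so that the result is periodic. Squeezing reflected copies of $u$ into the collar gives the Lipschitz constant $1/\eps$, and then the collar dominates the energy.

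For $n=3$ we cann't interpolate to a constant map either. The flux of $u^*\omega$ through a cross-section may be of order $R^2$, and the collar can return only $O(\eps R^2)$. So the periodic map has to inherit nearly the same mean flux $b$. This constant 2-form is the rotation class.

For $n=4$ the identity $\omega\wedge\omega=0$ forces $b\wedge b=0$, and so an algebraic variety appears. There is also a new difficulty. Cut the collar into cells of side $\ell$. The Hopf invariant on the boundary of a cell may be of order $\ell^4$, while a face has room for only $\ell^3$ Hopf maps of unit size. It must be cancelled by linked tubes of flux as large as the cell. For a uniform Lipschitz bound, the amount carried across each face has to remain $O(\ell^4)$, however many cells there are. Section \ref{sec:algebraic} does this accounting for all homotopy groups at once.

\subsection{Examples of Lagrangians}

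\begin{example}
Anisotropic Dirichlet energies with magnetic and potential terms have growth $p=2$. For them, our criterion applies to every simply connected target and every $n$.
\end{example}

\begin{example}
The Skyrme and Faddeev energies are quartic, with targets $\mathrm{SU}(N)$ and $S^2$. For these targets periodic boundary conditions give the least mean action of entire Lipschitz maps in every dimension, whatever continuous terms are added to the energy.
\end{example}

\subsection{Related literature}

For $n=1$, see \cite{mather,mane,bangert,bernard}. Moser \cite{moser} treats graphs of codimension one in a torus. For linear targets one closes up with a cutoff function, as in the theory of gradient Young measures \cite{kp}. For symbolic systems in two dimensions, periodic points may not exist at all \cite{berger}. The study of spaces of entire maps as dynamical systems is due to Gromov \cite{gromov}. The papers \cite{krz,ft} show that relaxing to measures that satisfy the divergence theorem can lower a minimum. The gap we find is of another kind, since both sides of it involve actual maps.

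Our methods come from quantitative homotopy theory. Theorem \ref{thm:shadow} is a variant of Manin's shadowing principle \cite{manin}, and its proof follows his strategy. Scalable spaces and the use of weights in this context are due to Berdnikov and Manin \cite{bm}. Their estimates have constants that depend on the domain, whereas we need a relative statement that is uniform in the domain. Berdnikov, Guth and Manin \cite{bgm} relate maps of positive asymptotic degree to embeddings of cohomology in exterior algebras. The multiplicativity and realization of rotation classes in Section \ref{sec:rotation} are adaptations of their results. The manifold $M_0$ of Section \ref{sec:gap} is, as we recall, essentially their example distinguishing real from rational embeddings, and we claim no novelty for it. The role of the $\lfloor p\rfloor$-skeleton is familiar from \cite{white,hl}.

We know of no earlier closing theorem of this kind for curved targets. Two things are not done here. We do not treat non-scalable manifolds when $\min(n,p)\ge4$. Nor do we give an intrinsic description of the holonomic measures that come from entire maps.

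\section{Algebraic maps that are shadowed by Lipschitz maps}
\label{sec:algebraic}

Throughout the paper $M$ is a closed, simply connected Riemannian manifold, and $I=[0,1]$.

\subsection{Forms and models}

\subsubsection{Flat forms}

A \emph{flat form} on a box is a bounded measurable form with bounded weak exterior derivative. Flat forms can be restricted to faces. A flat form on a finite polyhedron $X$ is a compatible family of flat forms on its cells. These make up a differential graded algebra $\Omega(X)$ that computes absolute and relative real cohomology. They can be glued along subpolyhedra and pulled back by Lipschitz maps, and the supremum norm satisfies $\|f^*\alpha\|\le\Lip(f)^{\deg\alpha}\|\alpha\|$. See \cite[Chapters IX and X]{whitney} and \cite{bm}. Weak convergence of forms will mean weak* convergence in $L^\infty$.

\begin{lem}\label{lem:flat}
Let $D$ be a box of dimension $j+1$.
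\begin{enumerate}
\item[(i)] Let $\beta$ be a closed flat $(r+1)$-form on $D$, and $\alpha$ a flat $r$-form on $\partial D$ with $d\alpha=\beta|_{\partial D}$. If $r=j$, assume $\int_{\partial D}\alpha=\int_D\beta$. Then $\alpha$ extends to a primitive of $\beta$ of norm at most $C_D(\|\alpha\|+\|\beta\|)$.
\item[(ii)] A bounded sequence of closed forms of positive degree that tends weakly to zero has primitives that tend uniformly to zero.
\item[(iii)] The wedge product is weakly continuous along sequences of forms that are bounded together with their exterior derivatives.
\end{enumerate}
\end{lem}

\begin{proof}
In (i), existence follows from the cohomology of $(D,\partial D)$, and the bound from the open mapping theorem. By \cite{il} there is a bounded operator $T\colon L^q\to W^{1,q}$ with $\alpha=dT\alpha+Td\alpha$ in positive degrees. For $q>j+1$ it is compact into $C^0$, which gives (ii). For (iii), if $\alpha_i$ tends weakly to zero, then
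\[\alpha_i\wedge\beta_i=d(T\alpha_i\wedge\beta_i)\pm T\alpha_i\wedge d\beta_i+Td\alpha_i\wedge\beta_i\]
tends to zero as a distribution. In degree zero, use the Arzel\`a--Ascoli theorem.
\end{proof}

\subsubsection{Scalable spaces}

A simply connected finite polyhedron $Y$ is \emph{scalable} if there is a homomorphism of algebras $H^*(Y;\R)\to\Omega(Y)$ that sends each class to a closed representative. Compact simply connected symmetric spaces are scalable, because products of their harmonic forms are harmonic. Products of scalable spaces are scalable. We use the following results.

\begin{thm}[{\cite[Theorem A]{bm} and \cite{bgm}}]\label{thm:bm}
Let $Y$ be scalable. Then $Y$ is formal, and:
\begin{enumerate}
\item[(i)] Every nullhomotopic $L$-Lipschitz map from a finite polyhedron $X$ to $Y$ has a $C(X,Y)(L+1)$-Lipschitz nullhomotopy.
\item[(ii)] There are a constant $C$, integers $1=q_0<q_1<\cdots$ with $2\le q_{i+1}/q_i\le C$, and $Cq_i$-Lipschitz maps $r_i\colon Y\to Y$ that multiply $H^j(Y;\R)$ by $q_i^j$ for all $j$. We may take $r_0=\mathrm{id}$.
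\end{enumerate}
A closed, simply connected, formal $d$-manifold is scalable if its real cohomology algebra embeds in the exterior algebra of $\R^d$.
\end{thm}

For the rest of this section we fix integers $1\le k\le n$ and assume:
\begin{enumerate}
\item[(Sca)] Either $k\le3$, or $M$ is scalable.
\end{enumerate}

\subsubsection{Weights}

We refer to \cite{sullivan,fht} for minimal models. Let $\cA$ be the part of the real minimal model of $M$ generated in degrees at most $k$, and let $m\colon\cA\to\Omega(M)$ be its morphism to the smooth forms. Let $V^j$ be the space of generators of $\cA$ of degree $j$, so that $V^j=0$ unless $2\le j\le k$. The differential of a generator is a polynomial in generators of lower degree.

We choose a basis of generators $a$, with integer \emph{weights} $\wt a\ge\deg a$, such that $d$ preserves the total weight. If $M$ is scalable, it is formal, and we use the bigraded model of \cite{hs}. The weight is then the sum of the two degrees, and $H^j(M;\R)$ is represented in weight $j$. Otherwise $k\le3$. We then give weight 2 to $V^2$, weight 3 to the closed elements of $V^3$, and weight 4 to a complement of these.

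A generator is \emph{pure} if $\wt a=\deg a$. Pure generators are closed, because no nonzero element has weight below its degree. For $s>0$, the formula $\theta_s(a)=s^{\wt a}a$ defines an automorphism of $\cA$.

An \emph{algebraic map} on $X$ is a morphism of differential graded algebras $\varphi\colon\cA\to\Omega(X)$. Each Lipschitz map $f\colon X\to M$ gives one, namely $f^*m$. A \emph{homotopy} is an algebraic map on $X\times I$. It is \emph{relative to $A$} if on $A\times I$ it is pulled back from $A$.

Algebraic maps can be glued and pulled back. Hence homotopies can be concatenated and reversed, and the homotopy extension property holds, by the usual formulas. For $\ell\ge1$ and $\xi\in(V^j)^*$ we put
\[|\varphi|_\ell=\max_a\ell^{-\wt a}\|\varphi(a)\|,\qquad |\xi|_\ell=\max_{\deg a=j}\ell^{-\wt a}|\xi(a)|.\]

In Section \ref{sec:shadow}, $C$ denotes constants that depend on $M$, $m$, $n$ and a given bound $B$. They never depend on $\ell$ or on the number of cells of the domain. For instance, $|f^*m|_\ell\le C$ if $f$ is $B\ell$-Lipschitz. If $X$ is a complex of unit cubes and $A$ is a subcomplex, the standard retraction of $X\times I$ onto $A\times I\cup X\times\{0\}$ has on each cell a Lipschitz constant that depends only on the dimension. So extending a homotopy preserves bounds of the form $|\cdot|_\ell\le C$.

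\subsection{Shadowing}\label{sec:shadow}

Let $X$ be an $n$-dimensional cube or torus, divided into unit cubes. Given a subcomplex $A$, let $X_j$ be the union of $A$ and the $j$-skeleton of $X$.

\begin{thm}\label{thm:shadow}
Let $f\colon X\to M$ be a Lipschitz map that is $B\ell$-Lipschitz on each cell of $A$. Assume that $f^*m$ is homotopic relative to $A$ to an algebraic map $\varphi$ with $|\varphi|_\ell\le B$. Then $f$ is homotopic relative to $A$ to a Lipschitz map $g$ that is $C\ell$-Lipschitz on each cell of $X_k$. Moreover, on $X_k$ there is a homotopy $\Psi$ between $g^*m$ and $\varphi$ with $|\Psi|_\ell\le C$.
\end{thm}

\begin{rmk}
No bound is assumed for $f$ outside $A$, or for the homotopy from $f^*m$ to $\varphi$.
\end{rmk}

For the proof we need Sullivan's homotopy periods. Let $\varphi_0,\varphi_1$ be algebraic maps on $I^j$ that agree on $\partial I^j$. Applying Lemma \ref{lem:flat}(i) to one generator after another, we get a homotopy $\Phi$ between them, relative to $\partial I^j$, on the subalgebra generated in degrees less than $j$. For $a\in V^j$ let
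\begin{equation}\label{eq:period}
[\varphi_1,\varphi_0](a)=\int_{I^j}\big(\varphi_1(a)-\varphi_0(a)\big)-\int_{I\times I^j}\Phi(da).
\end{equation}
By the same lemma, any two choices of $\Phi$ are homotopic relative to $\partial(I\times I^j)$. By Stokes's theorem they give the same element $[\varphi_1,\varphi_0]\in(V^j)^*$. Concatenation shows that $[\varphi_2,\varphi_0]=[\varphi_2,\varphi_1]+[\varphi_1,\varphi_0]$.

For maps $f_0,f_1\colon I^j\to M$ that agree on the boundary, $[f_1^*m,f_0^*m]$ depends only on their difference class in $\pi_j(M)$. For $2\le j\le k$ this gives an isomorphism $\pi_j(M)\otimes\R\cong(V^j)^*$; see \cite[\S11]{sullivan} or \cite[\S3]{manin}. We use it to define $|\alpha|_\ell$ for $\alpha\in\pi_j(M)$. Recall that these groups are finitely generated.

\begin{lem}\label{lem:cell}
Let $\varphi_0,\varphi_1$ be as above, with $|\varphi_0|_\ell,|\varphi_1|_\ell\le B$.
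\begin{enumerate}
\item[(i)] We have $|[\varphi_1,\varphi_0]|_\ell\le C$.
\item[(ii)] This class vanishes if and only if $\varphi_0$ and $\varphi_1$ are homotopic relative to $\partial I^j$. The homotopy can then be chosen with $|\cdot|_\ell\le C$.
\item[(iii)] If $|\xi|_\ell\le B$, there is $\varphi_2$ with the same boundary values, with $|\varphi_2|_\ell\le C$ and $[\varphi_2,\varphi_0]=\xi$.
\end{enumerate}
\end{lem}

\begin{proof}
Composing with $\theta_{1/\ell}$, we may assume $\ell=1$. Lemma \ref{lem:flat}(i) bounds $\Phi$ inductively, which gives (i). The vanishing of \eqref{eq:period} is exactly the condition for extending $\Phi$ to $V^j$ in that lemma. Generators of higher degree can be sent to zero. This gives (ii). For (iii), add $\xi(a)\,dt_1\wedge\dots\wedge dt_j$ to $\varphi_0(a)$ for $a\in V^j$. This top-degree form is closed, restricts to zero on the boundary, and has zero product with forms of positive degree.
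\end{proof}

\begin{lem}\label{lem:spheres}
The following hold for $j\le k$.
\begin{enumerate}
\item[\textup{(Ext)}] A nullhomotopic $B\ell$-Lipschitz map $\partial I^j\to M$ has a $C\ell$-Lipschitz extension to $I^j$.
\item[\textup{(Rep)}] A class $\alpha\in\pi_j(M)$ with $|\alpha|_\ell\le B$ has a $C\ell$-Lipschitz representative on $(I^j,\partial I^j)$.
\end{enumerate}
\end{lem}

\begin{proof}
Base points can be moved along geodesics at bounded cost, so we ignore them.

\emph{The scalable case.} Condition (Ext) is Theorem \ref{thm:bm}(i). For (Rep), let $U_i$ be the endomorphism of $\pi_j(M)\otimes\R$ obtained by applying $(r_i)_*$ and then dividing the coordinate of each generator $a$ by $q_i^{\wt a}$. The $U_i$ are uniformly bounded, by Lemma \ref{lem:cell}(i) applied to the compositions of $r_i$ with fixed generators of $\pi_j(M)$.

Each $U_i$ is dual to the linear part of an endomorphism of the minimal model that induces the identity in cohomology. Such a linear part is unipotent. This follows by induction from the natural exact sequence
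\[H^j(M;\R)\to V^j\to H^{j+1}(\cA_{<j}),\]
where $\cA_{<j}$ is generated in degrees less than $j$. Thus $\det U_i=1$, and the $U_i^{-1}$ are uniformly bounded too.

Let $q_s$ be the first $q_i\ge\ell$, so that $|\alpha|_{q_s}\le B$. The vector $(r_s)_*^{-1}\alpha$ has norm at most $C$. Round it to an element $\beta_s\in\pi_j(M)$. Then $|\alpha-(r_s)_*\beta_s|_{q_s}$ is bounded independently of $B$ and $s$. The same is true of $|\alpha-(r_s)_*\beta_s|_{q_{s-1}}$, since $q_s/q_{s-1}$ is bounded. Repeating this, and absorbing the last remainder in $\beta_0$, we get
\[\alpha=\sum_{i\le s}(r_i)_*\beta_i,\]
with all $\beta_i$ in a finite set that depends only on $B$. Place the $i$th summand on a cube of side $q_i/2q_s$. These cubes fit side by side in $I^j$, and the resulting map is $Cq_s$-Lipschitz.

\emph{The case $k\le3$.} The 3-skeleton $Y$ of a triangulation of $M$ is scalable, because products of forms of degree at least 2 vanish on it. Consider a map as in (Ext). Simplicial approximation on a mesh of size comparable to $1/\ell$ deforms it into $Y$ by a $C\ell$-Lipschitz homotopy \cite[\S2]{cdmw}. It is nullhomotopic in $Y$, so Theorem \ref{thm:bm}(i) applies.

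A sum of $O(\ell^j)$ elements of a fixed finite subset of $\pi_j(M)$ has a $C\ell$-Lipschitz representative, obtained by placing the summands on a grid. This proves (Rep) for $j=2$.

For $j=3$, the real Hurewicz image of $\alpha$ is given by its coordinates of weight 3. We cancel it by subtracting $O(\ell^3)$ fixed elements. By Whitehead's exact sequence, the products $[b,b']$ of generators of $\pi_2(M)$ generate a subgroup of finite index in the kernel of the real Hurewicz map. So it remains to represent $c[b,b']$ with $c=O(\ell^4)$. Write $c=c_1c_2+c_0$ with integers $c_i=O(\ell^2)$. Then $c[b,b']=[c_1b,c_2b']+[c_0b,b']$, and the case $j=2$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shadow}]
We allow ourselves to change $f$ by any homotopy relative to $A$, and $\varphi$ by a homotopy relative to $A$ with $|\cdot|_\ell\le C$. We claim that for each $j\le k$ we can arrange that $f$ is $C\ell$-Lipschitz on the cells of $X_j$, and that there is a homotopy $\Phi$ from $f^*m$ to $\varphi$ relative to $X_j$. For $j=-1$ this is the hypothesis, and for $j=k$ it proves the theorem. Assume it for $j-1$, and let $e$ be a $j$-cell not in $A$.

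\emph{The map on $e$.} By (Ext), $f|_{\partial e}$ has a $C\ell$-Lipschitz extension $g_e$. (For $j=0$, take $g_e=f|_e$.) The difference class $\alpha\in\pi_j(M)$ of $f|_e$ and $g_e$ corresponds to
\[[f^*m,g_e^*m]=[\varphi,g_e^*m].\]
So $|\alpha|_\ell\le C$ by Lemma \ref{lem:cell}(i). Insert in $g_e$ the representative given by (Rep). Now $g_e$ is still $C\ell$-Lipschitz, and there is a Lipschitz homotopy $H_e$ from $g_e$ to $f|_e$ relative to $\partial e$.

\emph{The homotopy on $e$.} Let $\Theta_e$ be the concatenation of $H_e^*m$ and $\Phi|_{e\times I}$. It joins $g_e^*m$ to $\varphi|_e$ relative to $\partial e$. By Lemma \ref{lem:cell}(ii) there is another such homotopy $\Psi_e$ with $|\Psi_e|_\ell\le C$. The two agree on the boundary of the cube $e\times I$, so they have a class $[\Theta_e,\Psi_e]\in(V^{j+1})^*$.

Inserting an element of $\pi_{j+1}(M)$ in $H_e$ changes this class by the image of that element. These images form a full lattice in $(V^{j+1})^*$, trivially so if $V^{j+1}=0$. We may therefore assume
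\[|[\Theta_e,\Psi_e]|_\ell\le|[\Theta_e,\Psi_e]|_1\le C.\]
By Lemma \ref{lem:cell}(iii) we can now change $\Psi_e$, keeping $|\Psi_e|_\ell\le C$, so that the class vanishes. Then $\Theta_e$ and $\Psi_e$ are homotopic relative to $\partial(e\times I)$.

\emph{Assembly.} The $H_e$ and the $\Psi_e$ define homotopies on $X_j$ relative to $X_{j-1}$. Extend them to $X$. We get a homotopy $H$ from a map $f'$ to $f$, and a homotopy $\Psi$ from an algebraic map $\varphi'$ to $\varphi$, with $|\Psi|_\ell\le C$.

Concatenate $H^*m$, $\Phi$ and the reverse of $\Psi$. This joins $f'^*m$ to $\varphi'$ relative to $X_{j-1}$. On each $e\times I$ it is, up to reparameterization, $\Theta_e$ followed by the reverse of $\Psi_e$. So it can be deformed there to the constant homotopy, relative to $\partial(e\times I)$. The homotopy extension property of $(X\times I,\,X_j\times I\cup X\times\partial I)$ turns it into a homotopy relative to $X_j$. Thus $f'$ and $\varphi'$ satisfy the claim for $j$.
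\end{proof}

\subsection{Interpolation}

Any two algebraic maps on a cube are homotopic, but the obvious homotopy grows with the size of the cube. The next lemma removes this dependence when the maps are weakly close.

\begin{lem}\label{lem:interp}
Let $A$ be a cube of any fixed size. Let $\psi_i^0$ and $\psi_i^1$ be algebraic maps on $A$ with $|\psi^0_i|_1,|\psi^1_i|_1\le B$. Assume that $\psi^0_i(a)$ and $\psi_i^1(a)$ have the same weak limit $\psi(a)$ for every generator $a$. Then there are homotopies $\Psi_i$ from $\psi_i^0$ to $\psi^1_i$ with $\limsup_i|\Psi_i|_1\le B$.
\end{lem}

\begin{proof}
Let $s$ be the coordinate of $I$, and put $\beta_i(a)=(1-s)\psi_i^0(a)+s\psi_i^1(a)$. By induction on the degree, we construct $\Psi_i(a)$ with $\|\Psi_i(a)-\beta_i(a)\|\to0$.

Suppose this is done in degrees less than $\deg a$. The forms
\[\zeta_i=\Psi_i(da)-d\beta_i(a)\]
are closed and bounded, and they restrict to zero on $A\times\partial I$. By Lemma \ref{lem:flat}(iii), $\psi$ is an algebraic map and both terms tend weakly to $\psi(da)$. By Lemma \ref{lem:flat}(ii), $\zeta_i=d\eta_i$ with $\|\eta_i\|\to0$.

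The restrictions of $\eta_i$ to $A\times\{0\}$ and $A\times\{1\}$ are closed forms of degree at least 2. They equal $d\gamma_i^0$ and $d\gamma_i^1$, with $\|\gamma^0_i\|,\|\gamma^1_i\|\to0$. Now set
\[\Psi_i(a)=\beta_i(a)+\eta_i-d\big((1-s)\gamma_i^0+s\gamma_i^1\big).\]
This form has the required differential, boundary values and norm.
\end{proof}

\section{Preliminaries on the measures of entire maps}
\label{sec:prelim}

\subsection{Setting}

\paragraph{Holonomic measures.}
Let $Q_R=[0,R]^n$. For a Lipschitz map $u\colon\R^n\to M$, write $du=(u,\partial_1u,\dots,\partial_nu)\in T^nM$, and let $|du|$ be the norm of the velocity part. Let $\mu_{u,R}$ be the image under $du$ of the normalized Lebesgue measure on $Q_R$. A \emph{periodic map} $w$ is a Lipschitz map invariant under a lattice of $\R^n$. Its measure $\mu_w$ is defined in the same way on a fundamental domain. The action of a continuous Lagrangian $L$ on $T^nM$ is $A_L(\mu)=\int L\,d\mu$.

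We call $\mu$ \emph{asymptotic} if it is a weak limit of measures $\mu_{u_i,R_i}$, with $R_i\to\infty$ and $\sup_i\Lip(u_i)<\infty$. By Stokes's theorem, asymptotic measures are holonomic.

\paragraph{Invariant measures.}
By rescaling $\R^n$ we may restrict attention to the compact space $\cX$ of 1-Lipschitz maps $\R^n\to M$, with the topology of locally uniform convergence. Translations act on $\cX$ and on $C^0(\R^n,M)$. A periodic map $w$ determines an ergodic probability $P_w$ on its orbit. If $P$ is an ergodic probability on $\cX$, then by the ergodic theorem \cite{wiener} the measures $\mu_{u,R}$ converge, for $P$-almost every $u$, to a holonomic measure $\mu_P$.

\paragraph{Nearby maps.}
Let $\omega$ be a smooth closed $j$-form on $M$. There is $\delta_0>0$ such that two Lipschitz maps at uniform distance $\delta\le\delta_0$ on an open set satisfy there
\begin{equation}\label{eq:near}
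u'^*\omega-u^*\omega=d\gamma,\qquad|\gamma|\le C\delta\,(|du|+|du'|)^{j-1}.
\end{equation}
Here $\gamma$ is the integral of $\omega$ along the geodesic homotopy.

\subsection{Rotation classes}\label{sec:rotation}

Let $\Lambda$ be the algebra of constant forms on $\R^n$, and $\Lambda_\Q$ the subalgebra with rational coefficients. The homomorphisms of unital graded algebras $H^*(M;\R)\to\Lambda$ form a real affine variety $\cR$, defined over $\Q$. Its set of rational points $\cR_\Q$ consists of those that send $H^*(M;\Q)$ to $\Lambda_\Q$.

A Lipschitz map $u\colon\R^n\to M$ has \emph{rotation class} $\rho$ if, for every smooth closed form $\omega$, the fields $t\mapsto(u^*\omega)(Rt)$ converge weakly to the constant $\rho[\omega]\in\Lambda$ as $R\to\infty$. Lemma \ref{lem:flat}(iii) shows that $\rho\in\cR$.

By the ergodic theorem, almost every map has a rotation class with respect to any invariant probability $P$ on $\cX$. If $P$ is ergodic, this class is a constant $\rho(P)$. Its component of degree $n$ is the homology class of $\mu_P$ considered in \cite{rz}. Let $\cT\subset\cR$ be the set of rotation classes of $N\Z^n$-periodic maps, for $N=1,2,\dots$

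\begin{lem}\label{lem:rational}
The rotation class of any periodic map lies in $\overline{\cT}$. The set $\cT$ consists of the classes induced by morphisms from the rational minimal model of $M$ to $(\Lambda_\Q,0)$. If $M$ is formal or $n\le3$, then $\cT=\cR_\Q$.
\end{lem}

\begin{proof}
A linear change of variables close to the identity makes any lattice rational. This gives the first statement.

The algebra $(\Lambda_\Q,0)$ is the minimal model of the torus, so every element of $\cT$ is induced by such a morphism. Conversely, a morphism defines a map $f$ from $\R^n/\Z^n$ to the rationalization $M_\Q$. The successive obstructions to deforming $f$ into $M$ lie in the groups $H^j(\R^n/\Z^n;\pi_j(M_\Q,M))$, $j\ge2$. These are torsion groups, and the covering $t\mapsto Nt$ multiplies them by $N^j$. So $t\mapsto f(Nt)$ deforms to a smooth map $f'$ into $M$ for a suitable $N$. The map $t\mapsto f'(t/N)$ has the required class.

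If $M$ is formal, its model maps to its cohomology, so each element of $\cR_\Q$ comes from a morphism. If $n\le3$, the images of the generators can be chosen freely, and the same conclusion holds.
\end{proof}

\begin{prop}\label{prop:real}
Assume that $M$ is scalable or $n\le3$, and let $h\in\cR$. There is a smooth map $u\colon\R^n\to M$ such that for each smooth closed form $\omega$ of positive degree
\[u^*\omega=h[\omega]+dF_\omega,\]
where $F_\omega$ and all the derivatives of $u$ and $F_\omega$ are bounded. Hence every ergodic probability on the orbit closure of $u$ has rotation class $h$.
\end{prop}

\begin{proof}
Take $k=n$. As in the last proof, $h$ is induced by a morphism $\varphi\colon\cA\to\Lambda$. On the contractible set $X=[-K,K]^n$ it is homotopic to $f^*m$, with $f$ constant. Apply Theorem \ref{thm:shadow} with $\ell=1$ and $A=\varnothing$. We get maps $g_K$ and homotopies $\Psi_K$ whose bounds do not depend on $K$. For a closed element $b\in\cA$, integrating $\Psi_K(b)$ along $I$ gives a uniformly bounded primitive of $g_K^*m(b)-\varphi(b)$. The forms $m(b)$ represent all classes of degree at most $n$.

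Let $u$ be a locally uniform limit of a subsequence of the $g_K$. By \eqref{eq:near} and weak compactness, $\beta=u^*\omega-h[\omega]$ has a bounded primitive $F$. Embed $M$ in a Euclidean space, mollify $u$ at a small fixed scale, and project back to $M$. By \eqref{eq:near} the property persists, and now all derivatives of $u$ are bounded. Finally, for a mollifier $\chi$, the form
\[F_\omega=F*\chi+\int\!\!\int_0^1\iota_y\beta(\,\cdot-sy)\,ds\,\chi(y)\,dy\]
is a bounded primitive of $\beta$ with bounded derivatives.
\end{proof}

\section{The closing theorem}
\label{sec:closing}

Fix $1\le p\le\infty$, put $k=\min(n,\lfloor p\rfloor)$, and assume Condition (Sca). Thus $M$ is an arbitrary simply connected closed manifold if $n\le3$ or $p<4$, and it is scalable otherwise.

An \emph{$\eps$-closing} of $u\in\cX$ on $Q_R$ is an $S\Z^n$-periodic Lipschitz map $w$ such that
\[R<S\le(1+\eps)R,\qquad w=u\text{ on }Q_R,\qquad\int_{Q_S\setminus Q_R}|dw|^p\le C_0^p\,|Q_S\setminus Q_R|.\]
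For $p=\infty$ the last condition is replaced by $|dw|\le C_0$. The constant $C_0$ will be fixed in the proof of Proposition \ref{prop:closing}. It depends only on $M$, $n$ and $p$.

\subsection{Closing ergodic measures}

\begin{thm}\label{thm:closing}
Let $P$ be an ergodic probability on $\cX$, with rotation class $\rho$. The following conditions are equivalent.
\begin{enumerate}
\item[\textup{(Per)}] There are periodic maps $w_i$ such that $P_{w_i}\to P$ weakly and the functions $|dw_i|^p$ are uniformly integrable for the normalized Lebesgue measures of their tori. For $p=\infty$, we ask instead that the $w_i$ be uniformly Lipschitz.
\item[\textup{(Rat)}] There are elements of $\cT$ that converge to $\rho$ in degrees at most $k$.
\item[\textup{(Clo)}] For $P$-almost every $u$, every $\eps>0$, and all sufficiently large $R$, the map $u$ has an $\eps$-closing on $Q_R$.
\end{enumerate}
When they hold, the $w_i$ can be chosen so that $A_L(\mu_{w_i})\to A_L(\mu_P)$ for every continuous $L=O(1+|v|^p)$, and for every continuous $L$ if $p=\infty$.
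\end{thm}

\begin{rmk}
Let $M$ be scalable and $p\ge n$. By Lemma \ref{lem:rational} and Proposition \ref{prop:real}, every ergodic probability is a limit of tori if and only if the rational points of $\cR$ are dense in its real points.
\end{rmk}

The main step is a deterministic statement.

\begin{prop}\label{prop:closing}
Let $\rho\in\cR$ satisfy \textup{(Rat)}. Let $u_i\in\cX$ and $R_i\to\infty$ be such that $(u_i^*\omega)(R_i\,\cdot)$ converges weakly on $Q_2$ to $\rho[\omega]$ for all closed $\omega$. Then for each $\eps>0$ and all large $i$, the map $u_i$ has an $\eps$-closing on $Q_{R_i}$. If $\rho\in\cT$, the closing can be chosen with rotation class $\rho$.
\end{prop}

\begin{proof}
\emph{Step 1: a periodic map of reference.} Choose smooth $N_i\Z^n$-periodic maps $z_i$ whose classes $h_i$ converge to $\rho$ in degrees at most $k$. If $\rho\in\cT$, use a single map of class $\rho$. We will need no Lipschitz bound on $z_i$.

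The constant forms compute the cohomology of the torus. By the lifting lemma for minimal models, $z_i^*m$ is homotopic on $\R^n/N_i\Z^n$ to a morphism $\phi_i\colon\cA\to\Lambda$. For pure generators, $\phi_i(a)=h_i[m(a)]$. By repeating terms of the sequence $(z_i)$, we may assume that $N_i=o(R_i)$, and that $\phi_i(a)=o(R_i)$ for all generators.

Fix an integer $K>2+2/\eps$. Let $\ell=\ell_i$ be the least multiple of $N_i$ with $K\ell\ge R_i$, so that $K\ell/R_i\to1$. Put
\[X=\R^n/(K+1)\Z^n,\qquad A=[0,K]^n\subset X.\]
Define $f_i(t)=z_i(\ell t)$ on $X$ and $\tilde u_i(t)=u_i(\ell t)$ on $A$.

\emph{Step 2: the algebraic closing.} Consider the algebraic maps
\[\psi_i^0(a)=\ell^{\deg a-\wt a}\phi_i(a)\ \text{ on }X,\qquad\psi^1_i(a)=\ell^{-\wt a}\,\tilde u_i^*m(a)\ \text{ on }A.\]
If $a$ is pure, both converge weakly to $\rho[m(a)]$. If it is not, both converge uniformly to zero. Since the $u_i$ are 1-Lipschitz, both are bounded for large $i$ by a constant that depends only on $m$.

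Lemma \ref{lem:interp} gives homotopies between them on $A$ whose bound, for large $i$, does not depend on $K$. Extend these to homotopies on $X$ that start at $\psi_i^0$, and compose with $\theta_\ell$. The resulting homotopy starts at $\psi_i^0\circ\theta_\ell$, which is homotopic to $f_i^*m$. It ends at an algebraic map $\varphi_i$ on $X$ with
\[\varphi_i|_A=\tilde u_i^*m,\qquad|\varphi_i|_\ell\le B,\]
where $B$ depends only on $m$ and $n$. We fix a large $i$.

\emph{Step 3: the geometric closing.} Since $A$ is contractible, we can deform $f_i$ to a Lipschitz map $f$ that equals $\tilde u_i$ on $A$. Then $f^*m$ and $\varphi_i$ agree on $A$ and are homotopic on $X$.

The homotopy can be made relative to $A$. Indeed, we deform its restriction to $A\times I$ to the constant homotopy, with fixed ends, one generator at a time. For a generator of degree $r\ge2$ the obstruction lies in
\[H^{r+1}(A\times I^2,A\times\partial I^2;\R)=0.\]
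We then use the homotopy extension property.

Theorem \ref{thm:shadow} now gives a map $g$, homotopic to $f$, that equals $\tilde u_i$ on $A$ and is $C\ell$-Lipschitz on the cells of $X_k$. The constant does not depend on $K$ or $i$.

\emph{Step 4: cells of higher dimension.} If $k=n$ there are none. Otherwise, let $j=k+1,\dots,n$ in turn, and note that $p<j$. Identify a $j$-cell $e\not\subset A$ with $[-1,1]^j$. Replace $g$ on $e$ by the map $g'$ that equals $g(t/|t|_\infty)$ for $|t|_\infty\ge\eta$ and $g(t/\eta)$ for $|t|_\infty\le\eta$. This is a homotopy relative to $\partial e$, which we extend to the higher cells. We have
\[\int_e|dg'|^p\le\frac{C}{j-p}\int_{\partial e}|dg|^p+\eta^{j-p}\int_e|dg|^p.\]
Taking $\eta$ small, we obtain by induction a Lipschitz map $g$ with $\int_e|dg|^p\le C\ell^p$ on every cell.

Finally, let $w(t)=g(t/\ell)$ and $S=(K+1)\ell$. For large $i$ we have $S\le(1+\eps)R_i$. The map $w$ equals $u_i$ on $Q_{K\ell}\supset Q_{R_i}$. On the rest of $Q_S$ the estimates above give the required bound, and they determine $C_0$. Since $g$ is homotopic to $f_i$, the rotation class of $w$ is $h_i$.
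\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:closing}]
Proposition \ref{prop:closing}, applied to constant sequences $u_i=u$ and arbitrary $R_i\to\infty$, shows that (Rat) implies (Clo).

Assume (Clo). Choose a map $u$ that satisfies it, whose translates by $Q_R$ equidistribute to $P$, and for which $\mu_{u,R}\to\mu_P$. Let $w_i$ be $\eps_i$-closings of $u$ on $Q_{R_i}$, with $\eps_i\to0$ and $R_i\to\infty$. They agree with $u$ on cubes that fill a proportion of the torus tending to 1. The rest of the torus contributes $O(\eps_i)$ to the mean of $1+|dw_i|^p$, and for $p=\infty$ the $w_i$ are uniformly Lipschitz. This gives (Per) and the convergence of the actions.

Assume (Per). Let $\omega$ be a closed $j$-form with $1\le j\le k$, and let $\chi$ be a smooth function supported in the interior of $Q_1$, with integral 1. Put $E(u)=\int\chi\,u^*\omega\,dt\in\Lambda$. The expectation of $E$ is $\rho[\omega]$ under $P$. Under $P_{w_i}$ it is the value on $[\omega]$ of the rotation class of $w_i$.

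By Skorokhod's theorem there are random maps $W_i$ and $U$, with laws $P_{w_i}$ and $P$, such that almost surely $W_i\to U$ locally uniformly. The integrals $\int_{Q_1}|dW_i|^{j-1}$ have bounded expectations, so \eqref{eq:near} shows that $E(W_i)\to E(U)$ in probability. Since $j\le p$, the variables $E(W_i)$ are uniformly integrable. Hence the expectations converge. With Lemma \ref{lem:rational}, this gives (Rat).
\end{proof}

\subsection{Closing holonomic measures}

\begin{thm}\label{thm:mane}
Assume that every $\rho\in\cR$ satisfies \textup{(Rat)}. Then every asymptotic measure lies in the closed convex hull of the measures $\mu_w$ of periodic maps. The closure is taken with respect to the continuous test functions $L=O(1+|v|^p)$. For $p=\infty$ all continuous functions are allowed, and uniformly Lipschitz maps $w$ suffice. In particular, for all such $L$,
\begin{equation}\label{eq:mane}
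\inf_{w\text{ periodic}}A_L(\mu_w)=\inf_{u\text{ Lipschitz}}\ \liminf_{R\to\infty}A_L(\mu_{u,R}).
\end{equation}
\end{thm}

\begin{proof}
Let $\mu=\lim\mu_{u_i,R_i}$, where after rescaling $u_i\in\cX$. Suppose that $A_L(\mu_w)\ge0$ for all periodic $w$ (with $|dw|\le C_0$, if $p=\infty$). By the Hahn--Banach theorem, it is enough to show that $A_L(\mu)\ge0$.

Fix $0<\eps<1$. Let $G_R\subset\cX$ be the interior of the set of maps that have an $\eps$-closing on $Q_R$. A map $u\in\cX$ with a rotation class belongs to $G_R$ for all large $R$. Otherwise there would be radii $R'_i\to\infty$ and maps $u_i'\in\cX$, within distance $\delta_0$ of $u$ on $Q_{2R'_i}$, with no $\eps$-closing on $Q_{R_i'}$. By \eqref{eq:near}, this contradicts Proposition \ref{prop:closing}.

Let $P_i$ be the law of $u_i(\cdot+t)$, with $t$ uniform in $Q_{R_i}$. Along a subsequence, $P_i$ converges to an invariant probability $P$. Almost every map has a rotation class, so $P(G_R)>1-\eps$ for some $R$. Since $G_R$ is open, $P_i(G_R)>1-\eps$ for large $i$.

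For $u\in G_R$, applying the hypothesis on $L$ to a closing gives $A_L(\mu_{u,R})\ge-C\eps$. For all other $u\in\cX$ we have $A_L(\mu_{u,R})\ge-C$. Here $C$ does not depend on $\eps$ or $R$. As $R/R_i\to0$,
\[A_L(\mu)=\lim_i\int A_L(\mu_{u,R})\,dP_i(u)\ge-2C\eps.\]
This proves the first statement, and with it the inequality $\le$ in \eqref{eq:mane}. The other inequality holds because periodic maps are competitors on the right.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Targets without obstruction}

\begin{prop}\label{prop:free}
All ergodic probabilities satisfy \textup{(Per)} and \textup{(Clo)}, and the conclusions of Theorem \ref{thm:mane} hold, in each of these cases:
\begin{enumerate}
\item[(i)] $M$ is any simply connected closed manifold, $n\le3$, and $p=\infty$;
\item[(ii)] $M$ is any simply connected closed manifold, $n$ is arbitrary, and $p<2$;
\item[(iii)] $M$ is a product of compact simply connected Lie groups, odd spheres of dimension at least 3, and complex projective spaces, $n$ is arbitrary, and $p=\infty$.
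\end{enumerate}
\end{prop}

\begin{proof}
In case (ii), Condition (Rat) is empty. In the other cases, by Lemma \ref{lem:rational}, we must check that $\cR_\Q$ is dense in $\cR$. For $n\le3$ the products of forms of degree at least 2 vanish, so $\cR$ is an affine space.

The manifolds in (iii) are symmetric spaces, and the variety of a product is the product of the varieties. The cohomology of a Lie group or an odd sphere is free, so $\cR$ is again an affine space. For $\mathbb{CP}^r$ it is the set of 2-forms $b$ with $b^{r+1}=0$. These are the sums $\sum_{i=1}^r\xi_i\wedge\eta_i$, and the covectors can be approximated by rational ones.
\end{proof}

\subsection{Mather's $\beta$ function}

For a continuous Lagrangian $L$ and a graded linear map $h\colon H^*(M;\R)\to\Lambda$, let
\[\beta_L(h)=\inf\{A_L(\mu_P):\rho(P)=h\}.\]
Here $P$ ranges over the ergodic probabilities on the spaces of $\lambda$-Lipschitz maps, for all $\lambda>0$.

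\begin{prop}
Let $M$ be scalable, or let $n\le3$. Then $\beta_L(h)<+\infty$ if and only if $h\in\cR$. For $h\in\cR_\Q$, the value $\beta_L(h)$ is the infimum of $A_L(\mu_w)$ over the periodic maps with rotation class $h$.
\end{prop}

\begin{proof}
The first statement follows from Proposition \ref{prop:real}. For the second, each $P_w$ is a competitor for $\beta_L$. Conversely, given $P$, rescale by an integer factor so that it is carried by $\cX$. Its class is still rational, so it lies in $\cT$. Apply the last sentence of Proposition \ref{prop:closing}, with $p=\infty$, to a generic map, and let $\eps\to0$.
\end{proof}

\subsection{A ground state that tori do not approach}
\label{sec:gap}

The next result shows that the bounds $n\le3$ and $p<2$ in Proposition \ref{prop:free} are both sharp.

\begin{thm}\label{thm:gap}
For each $n\ge4$ there are a closed, simply connected, scalable Riemannian manifold $M$, smooth vector fields $Z_1,\dots,Z_n$, and a smooth function $W$ on $M$, such that
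\[L(x,v_1,\dots,v_n)=\sum_{i=1}^n|v_i-Z_i(x)|^2+W(x)\]
has the following property. There is a smooth Lipschitz map $u\colon\R^n\to M$ with
\[\sup_{t\in\R^n}L(du(t))<\inf_{w\text{ periodic}}A_L(\mu_w).\]
In particular, \eqref{eq:mane} fails.
\end{thm}

\begin{proof}
\emph{The topology.} Let $(c_1,\dots,c_6)=(1,1,1,-1,-1,-2)$. Attach a 4-cell to a wedge of six 2-spheres by the sum of $c_a$ times the Hopf map of the $a$th sphere. The resulting complex $Y$ has cohomology generators $x_1,\dots,x_6$ of degree 2 and $o$ of degree 4, with
\[x_ax_b=c_a\delta_{ab}\,o.\]
Like all simply connected 4-dimensional complexes, it is formal.

Embed a 4-dimensional polyhedron homotopy equivalent to $Y$ in $\R^{10}$, and let $M_0$ be the boundary of a smooth regular neighborhood. By general position the map $M_0\to Y$ is 5-connected. So $M_0$ is a simply connected 9-manifold with the cohomology of $Y$ up to degree 4.

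By Poincar\'e duality there is $\sigma\in H^5(M_0;\Q)$ with $\sigma o\ne0$. It defines a homomorphism $H^*(Y\times S^5;\Q)\to H^*(M_0;\Q)$. This is injective, because its source satisfies Poincar\'e duality and the top class survives. By counting dimensions it is an isomorphism. Thus $M_0$ has the rational homotopy type of $Y\times S^5$, and it is formal.

Write $e_{ij}=dt_i\wedge dt_j$. The assignment that sends $x_1,\dots,x_6$ to
\[e_{12}+e_{34},\ \ e_{13}+e_{42},\ \ e_{14}+e_{23},\ \ e_{12}-e_{34},\ \ e_{13}-e_{42},\ \ \sqrt2\,(e_{14}-e_{23})\]
defines an embedding $h$ of $H^*(Y;\R)$ in the exterior algebra of $\R^4$. Sending $\sigma$ to $dt_5\wedge\dots\wedge dt_9$ embeds $H^*(M_0;\R)$ in that of $\R^9$. So $M_0$ is scalable, by Theorem \ref{thm:bm}.

Sending $\sigma$ to zero instead makes $h$ a point of $\cR$ for $n=4$. Let $\omega$ be a smooth form representing $x_1$. Proposition \ref{prop:real} gives a map $u_0\colon\R^4\to M_0$ and a bounded 1-form $F=\sum F_i\,dt_i$, both with bounded derivatives, such that
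\begin{equation}\label{eq:flux}
u_0^*\omega=e_{12}+e_{34}+dF.
\end{equation}

\emph{The arithmetic.} Let $h'$ be a rational homomorphism to the exterior algebra of $\R^4$, with $h'(o)=\tau\,dt_1\wedge\dots\wedge dt_4$. Let $J$ be the $6\times6$ matrix of $h'$ in degree 2. The wedge pairing of 2-forms has determinant $-1$ in the basis $e_{ij}$. Comparing Gram determinants gives
\[(\det J)^2=2\tau^6.\]
Since $\sqrt2$ is irrational, $\tau=0$, and so $h'(x_1)^2=0$.

By Lemma \ref{lem:rational}, for every periodic $w\colon\R^n\to M_0$ the mean of $w^*\omega$, restricted to $\R^4$, has square zero. Its distance from $e_{12}+e_{34}$ is therefore at least some fixed $c>0$.

\emph{The Lagrangian.} Let $\Sigma_1\subset\R^5$ be a sphere of radius greater than $\sup|F|$, and let $s_1,\dots,s_4$ be its first four coordinates. On $M_1=M_0\times\Sigma_1$ define, for $1\le i<j\le4$,
\[G_{ij}(x,v)=\omega(v_i,v_j)-ds_j(v_i)+ds_i(v_j)-(e_{12}+e_{34})_{ij}.\]
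Along a periodic map the terms in $ds$ have mean zero, so the mean of $G$ has norm at least $c$. Let $u_1\colon\R^n\to M_1$ depend only on $t_1,\dots,t_4$, with components $u_0$ and the lift of $(F_i)$ to the upper hemisphere. Its derivatives are bounded, and $G(du_1)=0$ by \eqref{eq:flux}.

Embed $M_1$ in some $\R^D$ and give it the induced metric. Extend $G$ to $M_1\times(\R^D)^4$ by orthogonal projection onto the tangent spaces. Let $\Sigma_2\subset(\R^D)^4\times\R$ be a sphere of radius greater than $\sup|du_1|$, and let $y=(y_1,\dots,y_4)$ be its projection to $(\R^D)^4$. Put $y_i=0$ for $i>4$, and $M=M_1\times\Sigma_2$. Denoting by $v_i$ and $v_i'$ the velocities in the two factors, let
\[L=\sum_{i=1}^n\big(|v_i-y_i|^2+\kappa|v'_i|^2\big)+|G(x,y)|^2,\qquad\kappa>0.\]
This has the required form, with the metric of $\Sigma_2$ multiplied by $\kappa$. The field $Z_i$ is the tangential part of $y_i$, and the normal parts go into $W$.

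Since $G$ is a polynomial of degree two in the velocities and $y$ is bounded,
\[|G(x,v)|\le|G(x,y)|+C\big(|v-y|+|v-y|^2\big)\le C'\big(\sqrt L+L\big),\]
with $C'$ independent of $\kappa$. Averaging over a torus gives
\[c\le C'\Big(\sqrt{A_L(\mu_w)}+A_L(\mu_w)\Big).\]
So the action of periodic maps has a positive lower bound that does not depend on $\kappa$.

On the other hand, let $u$ have components $u_1$ and the lift of $(\partial_1u_1,\dots,\partial_4u_1)$ to the upper hemisphere of $\Sigma_2$. It is smooth and Lipschitz, and $L(du)\le C''\kappa$ everywhere. It remains to take $\kappa$ small.
\end{proof}

\begin{rmk}
The strict inequality persists if $L$ is changed by at most $\delta(1+|v|^2)$, with $\delta$ small, because $1+|v|^2\le C(1+L)$. So \eqref{eq:mane} fails on an open set of Lagrangians.
\end{rmk}

\end{document}
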